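\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\pf}[1]{\smallskip\noindent{\sl #1.}}
\newcommand{\epf}{\hfill$\blacksquare$\smallskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Fact}{Fact}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Which strongly connected Lotka-Volterra networks can be chaotic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The influence graph of a Lotka-Volterra system records which species affect which, and with what sign. Two kinds of strongly connected graphs are known to rule out chaos: sign-symmetric rings, which arise in the theory of $k$-cooperative systems, and sign-symmetric trees. We prove that for $n\geq 3$ species there are no others. If the growth rates and diagonal coefficients are unrestricted, then every other strongly connected graph carries a Lotka-Volterra system with a horseshoe.

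For connected graphs with $n\geq3$ in which every influence is reciprocated, we show that a strange attractor is possible if and only if the graph has a negative cycle and is not a sign-symmetric ring. If at least one pair of species is competitive or mutualistic, this remains true when all the species must be self-limited. The proofs use no numerical computation. They rest on a homoclinic tangency in a scalar third-order equation.

As an application, a connected competition graph supports a strange attractor exactly when it is neither bipartite nor a cycle, and four competing species can have infinitely many stable limit cycles.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard model for $n$ interacting populations is the Lotka-Volterra system
\be\label{eq:lv}
\dot x_i=x_i\Big(r_i+\sum_{j=1}^n a_{ij}x_j\Big),\quad i=1,\dots,n,
\ee
see~\cite{HS}. We consider it in the open positive orthant, where all the species are present. The coefficients are rarely known, but one often knows who competes with, helps, or eats whom. This information is the signed \emph{influence graph} of the matrix~$A=(a_{ij})$.

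Some graphs force simple behavior for all values of the coefficients. On a sign-symmetric tree,~$A$ is symmetrizable and~\eqref{eq:lv} has MacArthur's Lyapunov function~\cite{MacArthur}. On a strongly connected graph with no negative cycle, the system is cooperative after a change of signs~\cite{SmithNote}, and almost every bounded solution approaches the set of equilibria~\cite{Hirsch}.

A third mechanism is $k$-cooperativity. A system is \emph{$k$-cooperative} if a difference of two solutions that starts with at most~$k-1$ sign variations never acquires more than~$k-1$~\cite{WM21}. For~$2\leq k\leq n-2$, irreducible systems of this kind have essentially planar recurrent behavior, like the cyclic feedback systems of Mallet-Paret and Smith~\cite{MPS}. Weiss and Margaliot~\cite{WM20} determined when a system becomes $k$-cooperative, for some such~$k$, after permuting the variables and changing their signs. For~$n\geq5$ the condition is that the graph is sign-symmetric and no vertex has more than two neighbors. We call these graphs \emph{rings}. They applied this test to~\eqref{eq:lv}, and asked about more general changes of coordinates.

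All these conditions are sufficient for excluding chaos, or at least attracting chaos. They do not say whether other graphs exclude it too, for a reason that has not yet been found.

\begin{Problem}\label{prob:main}
Given a signed graph~$G$, is there a system~\eqref{eq:lv} with influence graph~$G$ that has a horseshoe? Is there one with a strange attractor?
\end{Problem}

Smale's realization of arbitrary dynamics in competitive systems~\cite{Smale} uses arbitrary nonlinearities and all-to-all coupling. In~\eqref{eq:lv} there are only finitely many numbers to choose. Chaos was found numerically for three species~\cite{Gilpin,ACT} and for four competitors~\cite{ACPT,Vano}. Kozlov and Vakulenko~\cite{KV} obtained it analytically by using many species, and conservative systems were studied in~\cite{DFO}. We know of no earlier classification of the graphs. We also know of no earlier proof, free of numerical input, that strange attractors occur with three species or with four competitors.

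We answer the first question in Problem~\ref{prob:main} for every strongly connected graph with~$n\geq3$, the diagonal of~$A$ being unrestricted as in~\cite{WM20}. Rings and sign-symmetric trees are the only exceptions. We answer the second question for connected graphs with~$n\geq3$ in which every influence is reciprocated. Here the only exceptions are rings and graphs with no negative cycle, that is, the graphs detected by the tests of Weiss and Margaliot and of Smith. Unless all the interactions are of predator-prey type, the second answer is unchanged if we require~$a_{ii}<0$ for all~$i$.

The chaotic systems are found near a triple zero eigenvalue. This is a familiar source of chaos~\cite{ACST}, and generic unfoldings contain Shilnikov orbits~\cite{IR}. That theorem does not apply here. It needs a quadratic term that creates a pair of nearby equilibria, whereas~\eqref{eq:lv} has at most one isolated positive equilibrium. The limit equation is instead
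\be\label{eq:jerk}
\dddot X+\alpha\eps\ddot X-4\dot X+\eps X+12X\dot X=0 .
\ee
Apart from scaling and the term~$-4\dot X$, this is the derivative of an equation in which Sprott~\cite{Sprott} observed chaos numerically. Our main analytic step is to prove that~\eqref{eq:jerk} has a dissipative homoclinic tangency.

Section~\ref{sec:prelim} fixes the terminology and states the results that we quote. The classification is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:app} applies it to competition networks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Influence graphs}

The influence graph of~$A$ has vertices~$1,\dots,n$ and an arc~$j\to i$, with the sign of~$a_{ij}$, whenever~$i\neq j$ and~$a_{ij}\neq0$. A \emph{system on~$G$} is a system~\eqref{eq:lv} whose influence graph is exactly~$G$. The~$r_i$ and~$a_{ii}$ are arbitrary real numbers. The system is \emph{self-limited} if~$a_{ii}<0$ for all~$i$.

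Paths and cycles are directed and simple, and their sign is the product of the signs of their arcs. A negative $2$-cycle is a predator-prey pair, and a positive $2$-cycle is a competitive or mutualistic pair. Two vertices are \emph{neighbors} if an arc joins them in either direction. This defines the underlying undirected graph.

\begin{Definition}
The graph~$G$ is called
\begin{enumerate}[(a)]
\item \emph{reciprocal} if the reverse of every arc is also an arc, of either sign;
\item \emph{sign-symmetric} if it has no negative $2$-cycle;
\item a \emph{ring} if it is sign-symmetric and every vertex has at most two neighbors;
\item a \emph{sign-symmetric tree} if it is sign-symmetric and its underlying graph is a tree.
\end{enumerate}
\end{Definition}

\subsection{Recurrence and sign variations}

A solution is \emph{recurrent} if its forward orbit has compact closure in the open orthant and~$x(0)\in\omega(x(0))$. A \emph{horseshoe} is a compact invariant set on which the flow is topologically equivalent to a suspension of the full shift on two symbols. A \emph{strange attractor} is a compact invariant set~$\Lambda$ such that:
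\begin{enumerate}[(a)]
\item $\Lambda$ contains no equilibrium and is not a closed orbit;
\item $\Lambda=\omega(x)$ for some~$x\in\Lambda$ with a positive Lyapunov exponent;
\item the set of points attracted to~$\Lambda$ has nonempty interior.
\end{enumerate}
Both kinds of set contain recurrent solutions that are neither constant nor periodic.

\begin{Fact}\label{fact:hirsch}\cite{Hirsch,SmithNote}
If~$G$ is strongly connected and has no negative cycle, then in every system on~$G$ almost every point whose forward orbit has compact closure approaches the set of equilibria. In particular, there is no strange attractor.
\end{Fact}

Now let~$G$ be a ring that contains the cycle~$1\to2\to\dots\to n\to1$, with~$n\geq3$. Let~$s_i$ be the sign of the arc~$i-1\to i$, with indices modulo~$n$. For a vector~$z$ with no zero entries, let~$S(z)$ be the number of indices~$i$ with~$s_iz_{i-1}z_i<0$. Let~$\mathcal V$ be the largest open set to which~$S$ extends continuously.

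\begin{Fact}\label{fact:zero}
Suppose that~$B(t)$ is continuous and has influence graph~$G$ for all~$t$, and let~$z(t)$ be a nonzero solution of~$\dot z=B(t)z$. Then~$z(t)\in\mathcal V$ for all but finitely many~$t$. The function~$S(z(t))$ is non-increasing, and it drops strictly at any time when~$z_1=z_2=0$.
\end{Fact}

See~\cite{FO} for a positive cycle and~\cite[Lemma~2.1]{CZ} for a negative one, and also~\cite{MPS,Smith90}.

\subsection{Homoclinic tangencies and slow manifolds}

\begin{Definition}\label{def:tan}
Fix an integer~$\nu\geq3$. Consider a~$C^\nu$ family of vector fields in~$\R^3$ with a parameter~$p$ in a compact interval. The family \emph{unfolds a tangency} if, at some interior value of~$p$, it has a hyperbolic closed orbit with multipliers~$|\lambda_s|<1<|\lambda_u|$ such that:
\begin{enumerate}[(a)]
\item in a cross-section, the signed distance~$\Phi(u,p)$ between an arc of its unstable manifold and an arc of its stable manifold has a point where~$\Phi=\Phi_u=0$ and~$\Phi_{uu}\Phi_p\neq0$;
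\item $1<-\log|\lambda_s|/\log|\lambda_u|<1+1/\nu$.
\end{enumerate}
\end{Definition}

The implicit function theorem, applied to~$\Phi=\Phi_u=0$, shows that this property survives any perturbation of the family that is $C^\nu$-small on a large enough compact set.

\begin{Fact}\label{fact:mv}
If~$\nu$ is large enough, then a family that unfolds a tangency contains
\begin{enumerate}[(a)]
\item members with a horseshoe~\cite{PT};
\item members with a strange attractor, for a set of~$p$ of positive measure~\cite{MV};
\item members with infinitely many hyperbolic stable limit cycles~\cite{Newhouse,Robinson}.
\end{enumerate}
These sets can be found in any neighborhood of the closure of the orbit of tangency.
\end{Fact}

We fix such a~$\nu$ throughout. The references are phrased for surface diffeomorphisms. They use only the return map near the closed orbit, the transition map along the orbit of tangency, and finitely many derivatives of the two. Condition~(b) of Definition~\ref{def:tan} makes the closed orbit dissipative and excludes resonances of order up to~$\nu$. It therefore supplies the linearizing coordinates assumed in~\cite{MV,PT}.

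\begin{Fact}\label{fact:fen}\cite{Fenichel}
Consider a smooth system~$\dot y=f(y,z,\tau)$, $\tau\dot z=g(y,z,\tau)$. Suppose that~$g(y,z_0(y),0)=0$ for~$y$ near a compact ball, where~$z_0$ is smooth, and that~$\partial g/\partial z$ has no eigenvalue on the imaginary axis at these points. Then for small~$\tau>0$ there is a locally invariant graph~$z=z_\tau(y)$ over the ball, and~$z_\tau\to z_0$ in~$C^\nu$, jointly with any smooth parameters. If all the eigenvalues have negative real parts, then a neighborhood of the graph is foliated by stable fibers. Each fiber converges exponentially to the orbit of its base point, provided that this orbit stays over the ball.
\end{Fact}

\section{Main Results}\label{sec:main}

The first theorem concerns chaos of any kind, and the second concerns attracting chaos.

\begin{Theorem}\label{thm:horse}
For a strongly connected graph~$G$ with~$n\geq3$ vertices, the three statements below are equivalent.
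\begin{enumerate}[(I)]
\item Some system on~$G$ has a horseshoe.
\item Some system on~$G$ has a recurrent solution that is neither constant nor periodic.
\item $G$ is neither a ring nor a sign-symmetric tree.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:attr}
For a connected reciprocal graph~$G$ with~$n\geq3$ vertices, the two statements below are equivalent.
\begin{enumerate}[(I)]
\item Some system on~$G$ has a strange attractor.
\item $G$ has a negative cycle and is not a ring.
\end{enumerate}
When they hold, some system on~$G$ has infinitely many hyperbolic stable limit cycles. If~$G$ also has a positive $2$-cycle, then both systems can be taken self-limited.
\end{Theorem}

\begin{Example}
Let species~$2$ prey on species~$1$, let species~$1$ and~$3$ compete, and let~$2$ and~$3$ not interact. By Thm.~\ref{thm:attr}, a self-limited system of this form can have a strange attractor. If the predation is replaced by competition, the graph is a sign-symmetric tree, and Thm.~\ref{thm:horse} excludes even a horseshoe.
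\end{Example}

The existence statements in both theorems come from the following result, which does not assume reciprocity.

\begin{Proposition}\label{prop:suff}
Let~$G$ be strongly connected, and let~$C$ be a cycle that misses at least one vertex.
\begin{enumerate}[(a)]
\item If~$C$ is negative or has length at least three, then some system on~$G$ has a horseshoe.
\item If~$C$ is negative, then some system on~$G$ has a strange attractor, and some system on~$G$ has infinitely many hyperbolic stable limit cycles.
\item If~$C$ is negative and shares exactly one vertex with a positive cycle, then the systems in~(b) can be taken self-limited.
\end{enumerate}
\end{Proposition}

We first treat the exceptional graphs. We then construct a tangency in a planar map, and carry it in turn to~\eqref{eq:jerk}, to three species, and to~$n$ species.

\subsection{Rings and trees}

The next result is essentially known~\cite{MacArthur,MPS,WM21}. We include a proof of the form that we need.

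\begin{Proposition}\label{prop:no}
If a strongly connected graph~$G$ is a ring or a sign-symmetric tree, then every recurrent solution of a system on~$G$ is constant or periodic.
\end{Proposition}

\pf{Proof} We distinguish two cases.

\noindent{\sl Case 1.} The underlying graph is a tree. By strong connectivity and sign-symmetry,~$a_{ij}a_{ji}>0$ for neighbors~$i,j$. Moving outward from a root, we can choose~$d_i>0$ with~$d_ia_{ij}=d_ja_{ji}$. The function~$\sum_i d_ir_ix_i+\frac12\sum_{i,j}d_ia_{ij}x_ix_j$ has time derivative~$\sum_i d_ix_i(r_i+(Ax)_i)^2$. This is positive away from equilibria, so a recurrent solution is constant.

\noindent{\sl Case 2.} The underlying graph is a cycle. Then~$G$ has a directed cycle through all the vertices. This is clear if~$G$ is reciprocal, and otherwise we take a cycle through an arc with no reverse. Number the vertices along it. Fact~\ref{fact:zero} then applies to differences of solutions and to derivatives of solutions.

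Suppose that~$x(t)$ is recurrent and is neither constant nor periodic. It is defined for all real~$t$, and~$x(t_k)\to x(0)$ for some~$t_k\to\infty$. Let~$z(t)$ be either~$\dot x(t)$ or~$x(t+s)-x(t)$ with~$s\neq0$. Since~$z(t+t_k)\to z(t)$, the monotone function~$S(z(t))$ never drops. Writing~$\Pi x:=(x_1,x_2)$, we see that~$\Pi x(t)$ is an injective planar curve with nonzero velocity.

Suppose that~$x(s_k)\to\tilde x(0)\neq x(0)$ and~$\Pi\tilde x(0)=\Pi x(0)$. Then~$S(\tilde x(t)-x(t))$ drops at~$t=0$. Hence~$S(x(t+s_k)-x(t))$ also drops for large~$k$, which is impossible. By compactness,~$x(s)$ is therefore close to~$x(0)$ whenever~$\Pi x(s)$ is close to~$\Pi x(0)$.

It follows that the planar curve crosses a short transversal segment through~$\Pi x(0)$ in one direction only. By the Jordan curve theorem, its successive crossings move strictly monotonically along the segment. They cannot accumulate at~$\Pi x(0)$, and this contradicts recurrence.\epf

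\subsection{A tangency in an area-preserving map}

Let~$g(u):=2u-\log u$. For~$u>0$, define the area-preserving map
\[
F_p(u^-,u):=(u,\;g(u)+p-u^-).
\]
Its orbits are the positive solutions of
\be\label{eq:rec}
2u_j-u_{j-1}-u_{j+1}=\log u_j-p .
\ee
One may picture a ball that falls under a slowly growing force and bounces off a floor at~$u=0$. We build orbits from long flights, separated by contacts at which~$u$ is exponentially small. The gluing follows the idea of the anti-integrable limit~\cite{AA}.

\begin{Proposition}\label{prop:map}
For some~$p$, the map~$F_p$ has a hyperbolic periodic orbit with a homoclinic tangency that satisfies condition~(a) of Definition~\ref{def:tan}. The closure of the orbit of tangency is a compact subset of~$(0,\infty)^2$.
\end{Proposition}

\pf{Proof} Let~$p_0:=-1-\log2$, and let~$m$ be a large integer. We allow complex~$p$ with~$|p-p_0|\leq1$, so that~$|p|<3$.

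\noindent{\sl Step 1: flights.} For complex~$w,w'$ of modulus at most one, we solve~\eqref{eq:rec} for~$j=1,\dots,m$ with~$u_0=w$ and~$u_{m+1}=w'$. Let~$\Gamma$ be the inverse of the~$m\times m$ tridiagonal matrix with rows~$(-1,2,-1)$. Its entries are positive, and its row sums are~$b_j=j(m+1-j)/2\geq m/2$. With~$u_j=b_jy_j$, the problem becomes
\[
y_j=\frac{\ell_j}{b_j}+\sum_{k=1}^m\frac{\Gamma_{jk}}{b_j}\,(\log b_k+\log y_k-p),
\]
where~$\ell_j$ interpolates linearly between~$w$ and~$w'$.

Consider the closed convex set where~$\real y_k\geq\frac12\log m$ for all~$k$. On it, the right-hand side has real part at least
\[
-\tfrac2m+\log\tfrac m2+\log(\tfrac12\log m)-3\geq\tfrac12\log m,
\]
and has Lipschitz constant at most~$2/\log m$ in the maximum norm. So there is a unique solution in this set. It is analytic in~$(w,w',p)$ and positive for real data. The linearized problem with zero boundary values has only the zero solution.

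Write~$U_1(w,w',p)$ and~$U_m(w,w',p)$ for~$u_1$ and~$u_m$. Their real parts are at least~$V:=\frac m4\log m$.

\noindent{\sl Step 2: the periodic orbit.} Join consecutive flights at contact values~$w_k$,~$k\in\mathbb Z$. At a contact,~\eqref{eq:rec} reads
\begin{multline}\label{eq:contact}
w_k=\exp\big(p+2w_k-U_m(w_{k-1},w_k,p)\\-U_1(w_k,w_{k+1},p)\big).
\end{multline}
The right-hand side has modulus at most~$e^{5-V}$ on the unit polydisc. By Cauchy's estimates, for large~$m$ it defines a contraction with constant at most~$1/2$ on the sequences with~$|w_k|\leq1/2$. The fixed point is shift invariant, so it is a constant~$w^*(p)$, which is positive for real~$p$. This gives an orbit~$O_p$ of period~$m+1$. By uniqueness of the flights, it is symmetric under~$j\mapsto-j$.

Take a bounded complex solution of the linearization of~\eqref{eq:rec} along~$O_p$. By Step~1 it is determined by its values at the contacts. These values solve the linearization of the contraction~\eqref{eq:contact}, so they vanish. Hence~$O_p$ has no multiplier of modulus one. Since area is preserved, it is a saddle.

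\noindent{\sl Step 3: the tangency.} Let~$|u-\frac12|\leq\frac14$. Consider~\eqref{eq:contact} for~$k\geq0$ only, with~$U_m(w_{-1},w_0,p)$ replaced by~$u$. The same bounds give a unique solution~$(w_k)_{k\geq0}$, analytic in~$(u,p)$. Comparing with the constant solution gives
\[
\sup_{j\geq k+1}|w_j-w^*|\leq\tfrac12\sup_{j\geq k}|w_j-w^*|,\quad k\geq0.
\]
Let~$\psi(u,p):=w_0$, so that~$|\psi|\leq e^{5-V}$.

For real~$(u,p)$, the forward orbit of~$(u,\psi(u,p))$ is positive and tends to~$O_p$, uniformly in~$u$. These points therefore form an arc of the stable manifold. By symmetry, the points~$(\psi(u,p),u)$ form an arc of the unstable manifold. So do their images~$(u,g(u)+p-\psi(u,p))$. The distance between the two graphs is
\[
\Phi(u,p)=g(u)+p-2\psi(u,p).
\]
At~$(\frac12,p_0)$ we have~$g+p=0$,~$g'=0$ and~$g''=4$. As~$m\to\infty$, Cauchy's estimates show that~$\psi\to0$ with all its derivatives near this point. So for large~$m$ there is a nearby real point with~$\Phi=\Phi_u=0$,~$\Phi_{uu}>0$ and~$\Phi_p>0$. The corresponding orbit is positive and tends to~$O_p$ in both directions.\epf

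\subsection{A tangency in the third-order equation}

Eq.~\eqref{eq:jerk} is equivalent to
\be\label{eq:sys}
\begin{aligned}
\dot X&=W,\\
\dot W&=4X-6X^2-Z-\alpha\eps W,\\
\dot Z&=\eps X .
\end{aligned}
\ee
For small~$\eps$ this is a slowly varying oscillator in the sense of~\cite{WH}. We compute a separatrix map for it (see~\cite{PTr} for this technique) and show that~$F_p$ is a limit of that map.

\begin{Proposition}\label{prop:jerk}
There are positive analytic functions~$\eps(p)$ and~$\alpha(p)$, on a compact interval, for which the family~\eqref{eq:sys} unfolds a tangency.
\end{Proposition}

\pf{Proof} There are six steps.

\noindent{\sl Step 1: the unperturbed loop.} For~$\eps=0$ and small constant~$Z$, the planar system has a saddle at~$X_*(Z)=Z/4+O(Z^2)$. Its eigenvalues are~$\pm\lambda$, where~$\lambda(Z):=\sqrt{4-12X_*}$. With~$q:=X-X_*$ the equation is~$\ddot q=\lambda^2q-6q^2$. It has the homoclinic solution~$q=\frac{\lambda^2}4\sech^2(\lambda t/2)$. Let
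\[
E:=\tfrac12W^2-\tfrac12\lambda^2q^2+2q^3 .
\]
As a function of~$(X,W,Z)$ this satisfies~$\partial E/\partial Z=q$. So along~\eqref{eq:sys},
\be\label{eq:Edot}
\dot E=\eps(Xq-\alpha W^2).
\ee
Along the loop,~$\int q=\lambda$,~$\int q^2=\lambda^3/6$ and~$\int\dot q^2=\lambda^5/30$. The integral of~$Xq-\alpha W^2$ is therefore
\[
\mu(Z,\alpha)=\lambda X_*+\lambda^3/6-\alpha\lambda^5/30 .
\]
Since~$\lambda(0)=2$ and~$\lambda'(0)=-3/4$, at~$(Z,\alpha)=(0,5/4)$ we have
\be\label{eq:mel}
\mu=0,\qquad \mu_Z=3/2,\qquad \mu_\alpha=-16/15 .
\ee
From now on~$\alpha$ is close to~$5/4$.

\noindent{\sl Step 2: coordinates near the saddles.} Put~$b:=q\sqrt{\lambda^2-4q}$,~$\xi:=(b+W)/\sqrt2$ and~$\eta:=(b-W)/\sqrt2$. Then~$(\xi,\eta,Z)$ are analytic coordinates near the origin, and~$E=-\xi\eta$. For~$\eps=0$ the vector field is~$b_qR$, where~$R:=\xi\partial_\xi-\eta\partial_\eta$, and~$b_q=\lambda$ at the saddle. The loop leaves along the positive $\xi$-axis and returns along the positive $\eta$-axis.

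Dividing the full vector field by~$b_q>0$ preserves its orbits and gives~$R+O(\eps)$. Every monomial vector field is an eigenvector of~$[R,\cdot\,]$ with an integer eigenvalue, and dividing Taylor coefficients by nonzero integers preserves convergence. We can thus remove all the terms with nonzero eigenvalue, successively in the orders~$\eps,\dots,\eps^{N-1}$. The integer~$N\geq2$ depends only on~$\nu$ and is specified in Step~5.

This yields analytic coordinates, denoted by~$(\xi,\eta,\zeta)$, that are $O(\eps)$-close to the old ones. Let~$J:=\xi\eta$. After dropping a remainder~$O(\eps^N)$, the divided field commutes with~$R$, so it has the form
\be\label{eq:nf}
\dot\xi=\xi(1+\eps B_0),\quad \dot J=\eps JB_1,\quad \dot\zeta=\eps B_2,
\ee
where the~$B_i$ are analytic functions of~$(J,\zeta,\eps,\alpha)$. For~$J=\eps=0$, the function~$B_2$ is the value of~$X/b_q$ at the saddle, namely~$X_*(\zeta)/\lambda(\zeta)$.

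Fix a small~$\rho>0$. We use~$(J,\zeta)$ as coordinates on both~$\Sigma_{in}:=\{\eta=\rho\}$ and~$\Sigma_{out}:=\{\xi=\rho\}$.

\noindent{\sl Step 3: the two transition maps.} Start on~$\Sigma_{in}$ with~$J>0$ and follow~\eqref{eq:nf} to~$\Sigma_{out}$. On the way,~$\log\xi$ increases by~$L:=\log(\rho^2/J)$. Take~$L^{-1}\log\xi$ as the independent variable. We obtain a regular equation for~$(J,\zeta)$ on an interval of length one, whose right-hand side is~$\eps L\,(JB_1,B_2)/(1+\eps B_0)$. So for small~$\eps L$ the exit point is
\be\label{eq:loc}
J_1=J(1+\eps LH_1),\qquad \zeta_1=\zeta+\eps LH_2 .
\ee
Here~$H_1,H_2$ are analytic functions of~$(J,\zeta,\eps L,\eps,\alpha)$ near~$(0,0,0,0,5/4)$, and
\[
H_2(0,\zeta,0,0,\alpha)=X_*(\zeta)/\lambda(\zeta).
\]

The transition from~$\Sigma_{out}$ to~$\Sigma_{in}$ along the loop takes bounded time. It is analytic, and it is the identity for~$\eps=0$, when~$E$ and~$Z$ are conserved. We may write it as
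\be\label{eq:glob}
\begin{aligned}
\zeta^+&=\zeta_1+\eps K(J_1,\zeta_1,\eps,\alpha),\\
J^+&=J_1+\eps M(J_1,\zeta^+,\eps,\alpha),
\end{aligned}
\ee
where the first line has been used to express~$M$ in terms of~$\zeta^+$. We claim that
\be\label{eq:MK}
M(0,\zeta,0,\alpha)=-\mu(\zeta,\alpha),\quad K(0,0,0,\alpha)=2 .
\ee

To see this, write~$E=-J+\eps E_1+O(\eps^2)$ near the saddles. On~$\{J=0\}$ we have~$\dot J=O(\eps^N)$. So~\eqref{eq:Edot} shows that~$\dot E_1=Xq-\alpha W^2$ along the unperturbed local separatrices, in the original time. Hence~$E_1|_{out}-E_1|_{in}$ is the integral of~$Xq-\alpha W^2$ over the two tails of the loop. The integral over the rest of the loop is the first-order change of~$E$ from~$\Sigma_{out}$ to~$\Sigma_{in}$, which is~$-M+E_1|_{in}-E_1|_{out}$. Adding the two gives~$\mu=-M$.

The same argument applies to~$Z=\zeta+\eps Z_1+O(\eps^2)$ and~$\dot Z=\eps X$, because~$B_2$ vanishes at~$J=\zeta=\eps=0$. It gives~$K=\int X=2$, and~\eqref{eq:MK} follows.

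\noindent{\sl Step 4: rescaling.} Each trip around the loop raises~$\zeta$ by about~$2\eps$. We balance this against the slow decrease of~$\zeta$ near a saddle with~$X_*<0$. Let~$\delta>0$ be small, and put
\[
\gamma:=-X_*(-\delta)/\lambda(-\delta)=\delta/8+O(\delta^2).
\]
By~\eqref{eq:mel} and~\eqref{eq:MK}, the equation~$M(0,-\delta,\eps,\alpha)=0$ has an analytic solution~$\alpha=\hat\alpha(\eps,\delta)$ near~$5/4$. Let~$K_\delta:=K(0,-\delta,0,\hat\alpha(0,\delta))=2+O(\delta)$. Define~$\eps(p)$ and~$\alpha(p)$ by
\[
\eps:=\rho\sqrt{\frac{2}{3\gamma}}\,\exp\Big(-\frac{K_\delta}{2\gamma}-\frac p2\Big),\qquad \alpha:=\hat\alpha(\eps,\delta).
\]
For bounded~$p$, the number~$\eps$ is exponentially small in~$1/\delta$. Introduce coordinates~$(u,v)$ on~$\Sigma_{in}$ by
\[
J=\tfrac32\eps^2\gamma u,\qquad \zeta=-\delta+\eps\gamma v .
\]
Then~$L=K_\delta/\gamma+p-\log u$.

Let~$(u,v,p)$ range over a small complex neighborhood of a fixed compact subset of~$(0,\infty)\times\R^2$. There~$L=O(1/\delta)$,~$H_2=-\gamma+O(\eps/\delta)$ and~$K=K_\delta+O(\eps)$. So~\eqref{eq:loc} and~\eqref{eq:glob} give
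\begin{align*}
v^+&=v+(LH_2+K)/\gamma\\
&=v+\log u-p+O(\eps/\delta^3).
\end{align*}
By the choice of~$\alpha$, and by~\eqref{eq:mel} and~\eqref{eq:MK},
\[
M=(-\tfrac32+O(\delta))\,\eps\gamma v^++O(\eps^2\gamma).
\]
Hence~$u^+=u-v^++O(\delta)$. By Cauchy's estimates, the composition of~\eqref{eq:loc} and~\eqref{eq:glob} converges in~$C^\nu$, jointly in~$(u,v,p)$, to
\[
v^+=v+\log u-p,\qquad u^+=u-v^+
\]
as~$\delta\to0$. With~$u^-:=u+v$, this is the map~$F_p$.

\noindent{\sl Step 5: the remainder.} Regard~$p$ as a constant state variable, and note that~$\partial\eps/\partial p=-\eps/2$. In the~$C^{\nu+1}$ norm, the true divided field and its truncation~\eqref{eq:nf} are both~$R+O(\eps)$, and they differ by~$O(\eps^N)$. For small~$\delta$ the passage takes time at most~$3\log(1/\eps)$, and it ends uniformly transversally to~$\Sigma_{out}$.

Apply Gronwall's inequality to the equations and to their variational equations. It shows that the two passage maps differ by~$O(\eps^{N-c})$ in~$C^\nu$, where the exponent~$c$ depends only on~$\nu$. Passing to~$(u,v)$ costs a factor of at most~$\eps^{-3}$. We take~$N>c+3$. Then the true return map of~\eqref{eq:sys} also converges to~$F_p$ in~$C^\nu$ on compact sets.

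\noindent{\sl Step 6: conclusion.} Choose the compact set to be a neighborhood of the orbit and the parameter value in Prop.~\ref{prop:map}. For small~$\delta$ the tangency persists, so condition~(a) of Definition~\ref{def:tan} holds. The divergence of~\eqref{eq:sys} is~$-\alpha\eps<0$, so~$|\lambda_s\lambda_u|<1$. As~$\delta\to0$, the multipliers tend to those of a fixed saddle orbit of an area-preserving map. Hence~$-\log|\lambda_s|/\log|\lambda_u|$ tends to~$1$ from above, and condition~(b) holds once~$\delta$ is small.\epf

\subsection{Three species}

We now take~$r_i:=-\sum_ja_{ij}$ and~$y_i:=\log x_i$. Then~\eqref{eq:lv} becomes
\be\label{eq:log}
\dot y=A\varphi(y),\qquad \varphi_i(y):=e^{y_i}-1 .
\ee

\begin{Definition}
A \emph{core} is a signed graph on~$\{1,2,3\}$ with four arcs. Two of them form a negative $2$-cycle on~$\{1,2\}$. The other two are either~$1\to3\to1$ (type~I) or~$2\to3\to1$ (type~II). The \emph{sign}~$\sigma$ of the core is the sign of its cycle through vertex~$3$.
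\end{Definition}

\begin{Proposition}\label{prop:core}
For every core~$H$ there is an analytic family of matrices~$A(p)$ with influence graph~$H$ for which~\eqref{eq:log} unfolds a tangency. If~$H$ is positive and of type~I, then the diagonal of~$A(p)$ can be taken negative.
\end{Proposition}

\pf{Proof} We perturb a nilpotent matrix, as in the nilpotent-Jacobian method of~\cite{DJOV}, and then rescale.

\noindent{\sl Step 1: a nilpotent matrix.} Let~$d_i:=a_{ii}$ and~$\pi_1:=a_{12}a_{21}$. Let~$\pi_2$ be the product of the entries along the cycle through~$3$. The characteristic polynomial is
\[
\chi(s)=\prod_{i=1}^3(s-d_i)-\pi_1(s-d_3)-\pi_2\,\theta(s),
\]
where~$\theta=s-d_2$ for type~I and~$\theta=1$ for type~II. Each row of the following table gives~$\chi=s^3$.
\[
\begin{array}{l|ccccc}
 & d_1&d_2&d_3&\pi_1&\pi_2\\\hline
\text{I},\ \sigma=1&0&0&0&-1&1\\
\text{I},\ \sigma=-1&0&1&-1&-1/2&-1/2\\
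\text{II},\ \sigma=\pm1&\sigma&0&-\sigma&-1&\sigma
\end{array}
\]
Choose a matrix~$A_0$ with graph~$H$ and these values.

In the first row, the derivatives of~$-\chi$ with respect to~$d_1,\pi_1,d_2$ are~$s^2$,~$s$,~$s^2-1$. The derivatives with respect to~$d_1,\pi_1,\pi_2$ are~$s^2-1$,~$s+1$,~$s-1$ in the second row, and~$s(s+\sigma)$,~$s+\sigma$,~$1$ in the third. Each triple is linearly independent. So the map from matrices with graph~$H$ to monic cubics is a submersion at~$A_0$.

The principal minor~$d_1d_2-\pi_1$ is nonzero, so~$A_0$ has rank two and is similar to a single Jordan block. Let~$v$ be a null column vector and~$w$ a null row vector. The adjugate of~$A_0$ is a nonzero multiple of~$vw$, so~$v_3w_3\neq0$. Put~$\kappa:=\sum_iw_iv_i^2$.

Replacing~$A_0$ by~$DA_0D^{-1}$, with~$D$ positive and diagonal, preserves the graph and the values in the table. It changes~$\kappa$ to~$\sum_iD_{ii}w_iv_i^2$. We may therefore assume that~$\kappa\neq0$.

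\noindent{\sl Step 2: the family.} Take~$\eps(p)$ and~$\alpha(p)$ from Prop.~\ref{prop:jerk}, and put~$a:=\alpha\eps>0$. For small~$h>0$ we seek~$A$ with
\be\label{eq:char}
\chi(s)=s^3+has^2-4h^2s+h^3\eps .
\ee
The coefficients of~$\chi(s-ha/3)$ differ from those of~$s^3$ by~$O(h^2)$. By Step~1, this shifted polynomial is the characteristic polynomial of a matrix~$A_0+O(h^2)$ that has graph~$H$ and is analytic in~$(h,p)$. Subtracting~$(ha/3)I$ gives
\[
A=A_0-(ha/3)I+O(h^2),
\]
which satisfies~\eqref{eq:char}. In the first row of the table~$A_0$ has zero diagonal, so the diagonal of~$A$ is negative for small~$h$.

\noindent{\sl Step 3: the limit~$h\to0$.} Choose a row vector~$c$ with~$cv=1$. The range of~$A_0^2$ is spanned by~$v$, so~$cA_0^2\neq0$. Thus~$c,cA_0,cA_0^2$ are independent, and we may normalize~$w=cA_0^2$. Use the coordinates
\[
Y_j:=h^{-2-j}cA^jy,\quad j=0,1,2,
\]
and the time~$ht$. For bounded~$Y$ we have~$y=h^2Y_0v+O(h^3)$, and so
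\[
\varphi_i(y)=y_i+\tfrac12h^4Y_0^2v_i^2+O(h^5).
\]
By the Cayley-Hamilton theorem,~$cA^3=-ha\,cA^2+4h^2cA-h^3\eps c$. Substituting into~\eqref{eq:log} gives
\begin{align*}
\dot Y_0&=Y_1+O(h),\\
\dot Y_1&=Y_2+\tfrac12\kappa Y_0^2+O(h),\\
\dot Y_2&=-a(Y_2+\tfrac12\kappa Y_0^2)+4Y_1-\eps Y_0+O(h).
\end{align*}
The right-hand sides are analytic in~$(Y,p,h)$, including at~$h=0$. There they are equivalent to
\[
\dddot Y_0=-a\ddot Y_0+4\dot Y_0-\eps Y_0+\kappa Y_0\dot Y_0 ,
\]
which is~\eqref{eq:jerk} for~$X=-\kappa Y_0/12$. This family unfolds a tangency by Prop.~\ref{prop:jerk}. Hence so does the family for any small fixed~$h>0$.\epf

\subsection{From three species to~$n$}

We locate a subdivided core in~$G$ and make all the other species fast. Banaji~\cite{Banaji} used perturbations of this kind to pass oscillations from small reaction networks to larger ones.

\pf{Proof of Prop.~\ref{prop:suff}} By strong connectivity, some arc leads from a vertex of~$C$ to a vertex outside~$C$. Continue it by a shortest path back to~$C$. We call the result the \emph{ear}. Its two ends may coincide. In case~(c) we use the given positive cycle as the ear.

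Label the last vertex of the ear by~$1$, and one of its interior vertices by~$3$. Label its first vertex by~$2$ if that vertex differs from~$1$. Otherwise, let~$2$ be any other vertex of~$C$. These three vertices cut~$C$ and the ear into four paths with disjoint interiors.

Replace each path by a single arc of the same sign. If~$C$ is negative, the result is a core~$H$, and in case~(c) this core is positive and of type~I. If~$C$ is positive, it has length at least three, so one of its two paths has an interior vertex. We mark one such vertex and reverse the sign of the corresponding arc. The result is again a core~$H$. Let~$A(p)$ be the family given by Prop.~\ref{prop:core}.

Define an~$n\times n$ matrix~$\hat A(p)$ as follows.
\begin{enumerate}[(i)]
\item Its first three diagonal entries are those of~$A(p)$. For~$l>3$ put~$\hat a_{ll}=-1$, except that~$\hat a_{ll}=1$ at the marked vertex, if there is one.
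\item On each of the four paths, every arc except the last has weight~$\pm\beta$, with its sign in~$G$. Here~$\beta>0$ is small.
\item On the path from~$j$ to~$i$, the last weight is chosen so that the product of all the weights, divided by the product of~$-\hat a_{ll}$ over the interior vertices, equals~$a_{ij}(p)$. By the construction of~$H$, this weight has the sign prescribed by~$G$.
\end{enumerate}
All other entries are zero. Let~$Q$ have entries~$\pm1$ on the remaining arcs of~$G$, with their signs, and zeros elsewhere. For~$\tau>0$ consider
\be\label{eq:fast}
\begin{aligned}
\dot y_i&=\big((\hat A+\tau Q)\varphi(y)\big)_i,&& i\leq3,\\
\tau\dot y_l&=\big((\hat A+\tau Q)\varphi(y)\big)_l,&& l>3 .
\end{aligned}
\ee
This has the form~\eqref{eq:log}, and its influence graph is exactly~$G$. In case~(c) it is self-limited.

Fix a ball in~$\R^3$ whose interior contains the closure of the orbit of tangency of the core system. For~$\tau=0$, the second line of~\eqref{eq:fast} gives~$\varphi_l=\pm\beta^k\varphi_j$ if~$l$ is the $k$th interior vertex of a path starting at~$j$. It gives~$\varphi_l=0$ if~$l$ is on none of the four paths. For small~$\beta$ these values lie in~$(-1,1)$ near the ball, so they define~$y_4,\dots,y_n$ as analytic functions of~$y_1,y_2,y_3$. By~(iii), substituting them into the first line gives precisely the core system.

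Order the fast variables along the paths. Their Jacobian at~$\tau=0$ is then triangular, with nonzero eigenvalues~$\hat a_{ll}e^{y_l}$. By Fact~\ref{fact:fen}, for small~$\tau$ there is a three-dimensional locally invariant manifold on which~\eqref{eq:fast} is $C^\nu$-close to the core family. (For~$n=3$ this is a regular perturbation.) The restricted family therefore unfolds a tangency. Fact~\ref{fact:mv} gives a horseshoe, which proves~(a).

If~$C$ is negative, no vertex is marked, and all the fast eigenvalues are negative. Hyperbolic stable limit cycles in the manifold are then hyperbolic and stable in~$\R^n$. A strange attractor in the manifold attracts the stable fibers over an open part of its basin, so it is a strange attractor in~$\R^n$. Fact~\ref{fact:mv} now gives~(b) and~(c).\epf

\pf{Proof of Thm.~\ref{thm:horse}} Clearly~(I) implies~(II), and~(II) implies~(III) by Prop.~\ref{prop:no}. Assume~(III). We find a cycle to which Prop.~\ref{prop:suff}(a) applies.

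\noindent{\sl Case 1.} $G$ has a negative $2$-cycle. Since~$n\geq3$, this cycle misses a vertex.

\noindent{\sl Case 2.} $G$ is sign-symmetric, so its underlying graph is not a tree. Then~$G$ has a cycle~$C$ of length at least three. Indeed, an arc with no reverse lies on such a cycle, and if~$G$ is reciprocal we can orient a cycle of the underlying graph.

If~$C$ misses a vertex, we are done. Otherwise, since~$G$ is not a ring, there is an arc~$i\to j$ whose ends are not consecutive on~$C$ in either order. Together with the part of~$C$ from~$j$ to~$i$, it forms a cycle of length at least three. This cycle misses the successor of~$i$ on~$C$.\epf

\pf{Proof of Thm.~\ref{thm:attr}} A connected reciprocal graph is strongly connected. So~(I) implies~(II) by Fact~\ref{fact:hirsch} and Prop.~\ref{prop:no}. Assume~(II).

\noindent{\sl Case 1.} There are $2$-cycles of both signs. By connectivity, some vertex lies on one of each sign, and Prop.~\ref{prop:suff}(c) applies.

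\noindent{\sl Case 2.} All $2$-cycles are positive. Let~$C$ be a shortest negative cycle. A chord, used once in each direction, would split~$C$ into two shorter cycles of opposite signs. So~$C$ has no chord. Since~$G$ is not a ring,~$C$ misses a vertex. Some vertex outside~$C$ therefore has a neighbor on~$C$. These two vertices form a positive $2$-cycle that shares exactly one vertex with~$C$, and Prop.~\ref{prop:suff}(c) applies.

\noindent{\sl Case 3.} All $2$-cycles are negative. Prop.~\ref{prop:suff}(b) applies to any of them.

This proves~(I) and the claim on limit cycles. A graph with a positive $2$-cycle falls under Case~1 or~2, where the systems are self-limited.\epf

\begin{Remark}\label{rem:web}
In Case~3 the systems can still be taken self-limited if~$G$ has a positive cycle and some vertex has at least three neighbors. As in Case~2, a shortest positive cycle has no chord and so misses a vertex. A $2$-cycle leaving it is negative, and Prop.~\ref{prop:suff}(c) applies with that $2$-cycle as~$C$.
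\end{Remark}

\begin{Remark}
Case~2 in the proof of Prop.~\ref{prop:no} uses only the signs of the Jacobian on a convex domain, and recurrence is a topological notion. So the chaotic systems above cannot be turned into irreducible cyclic systems of that kind by any change of coordinates, linear or not, or by a change of time.
\end{Remark}

\section{An application}\label{sec:app}

Let~$\mathcal G$ be an undirected graph. A \emph{competitive community on~$\mathcal G$} is a system~\eqref{eq:lv} with~$r_i>0$ and~$a_{ii}<0$ for all~$i$, with~$a_{ij},a_{ji}<0$ on the edges of~$\mathcal G$, and with all other entries zero.

\begin{Proposition}\label{prop:comp}
Let~$\mathcal G$ be connected, with at least three vertices. Some competitive community on~$\mathcal G$ has a strange attractor if and only if~$\mathcal G$ is neither bipartite nor a cycle. In that case, some competitive community on~$\mathcal G$ has infinitely many hyperbolic stable limit cycles.
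\end{Proposition}

\pf{Proof} The influence graph is reciprocal, and all its $2$-cycles are positive. It has a negative cycle if and only if~$\mathcal G$ is not bipartite. It is a ring if and only if~$\mathcal G$ is a path or a cycle, and paths are bipartite. Now apply Thm.~\ref{thm:attr}. The self-limited systems constructed in its proof have~$r_i=-\sum_ja_{ij}$, which is positive here.\epf

In particular, four species that all compete with each other can have infinitely many stable limit cycles. For three competitors, the largest number of coexisting limit cycles that we know to have been established is nine~\cite{WSD,LTY}.

\begin{Example}
Consider the graph with arcs~$1\to2\to4\to1$ and~$1\to3\to1$, all negative. If species~$4$ is fast, then species~$2$ helps species~$1$ by suppressing~$4$, so~$1$ acts as a predator of~$2$. By Prop.~\ref{prop:suff}(c), a self-limited system on this graph can have a strange attractor.

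Here~$a_{ij}a_{ji}\geq0$, and every row of~$A$ has at most two nonzero off-diagonal entries. However, vertex~$1$ has three neighbors. The sparsity hypothesis in~\cite[Prop.~5]{WM20} must therefore be read as a bound on the number of neighbors, as in the rest of that paper. A bound on the number of entries in each row is not enough.
\end{Example}

\section{Conclusion}

For strongly connected Lotka-Volterra networks with at least three species and an unrestricted diagonal, the known structural obstructions to chaos are the only ones. For reciprocal networks the same holds for attracting chaos, and it continues to hold under self-limitation if some pair is competitive or mutualistic. In these classes, a graph that fails the tests carries a chaotic system.

These are existence results. The attractors are small, the parameters involve widely separated scales, and we make no claim about how common chaos is.

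Several cases remain open. For non-reciprocal graphs, Prop.~\ref{prop:suff} does not decide whether a strange attractor is possible when the graph is not a ring, has negative cycles, and all of them pass through every vertex. Under self-limitation we have not classified horseshoes. Nor have we classified attractors on non-reciprocal graphs, or on the pure predator-prey networks outside Remark~\ref{rem:web}.

\end{document}
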